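# Almost sure error estimates for optimal control of variational–hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical solutions of optimal control problems for variational–hemivariational inequalities are known to converge along subsequences. We prove convergence rates without any growth or regularity condition on the optimal control. We assume the usual smallness condition, a Hilbert control space, and a control operator that decays like $k^{-a}$ in an orthonormal basis. The objective is the sum of a strongly convex control cost and a state cost that is bounded below and Lipschitz on bounded sets. Let the linear part of the control cost be Gaussian, with any mean and with variances at least a multiple of $k^{-2a-1}$. Then almost surely the optimal control is unique, and Galerkin schemes with admissible discrete controls and consistency error $\delta$ approximate it to order $\delta^{a/(2a+1)}$, up to a logarithm. The exponent is optimal in this class of problems. Under an observation hypothesis, a smaller exponent holds when only the desired state is random. For a scalar hemivariational inequality on a rectangle, with bounded controls and a Gaussian desired control, linear elements almost surely approximate the optimal state in $H^1$ with every order below one.

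*Keywords:* Optimal control; Variational–hemivariational inequality; Numerical solution; Error estimate; Gaussian perturbation

Optimal control problems for variational–hemivariational inequalities arise in contact mechanics, and they are in general neither smooth nor convex. Existence and optimality conditions are studied in [1,2], and an early approximation result is [3]. Han, Han, Migórski and Zhao [4] proved under general hypotheses that discrete optimal controls have a subsequence converging weakly to an optimal control. Their theorem does not say how accurate a numerical solution is.

Error estimates are known for the obstacle problem [5] and for a scalar variational inequality of the second kind [6]. Both papers assume quadratic growth of the objective at the unknown optimal control, and the sufficient conditions for this are hard to verify. Some restriction is unavoidable, since nonlinear tracking problems have several solutions for certain data [7]. On the other hand, linear perturbations are known to produce unique minimizers [8,9]. The closest quantitative result is that of Ota [10], which bounds the diameter of the set of near-optimizers of a Gaussian process in its canonical metric. For a control problem, that metric is strictly weaker than the norm of the control space.

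In this paper, we determine the convergence rate in norm that holds for almost all data. We treat the class of inequalities in [4], with a strongly convex control cost, an algebraically decaying control operator and arbitrary closed convex control constraints. Theorems 4 and 7 give uniqueness and the rate under a Gaussian perturbation of the control cost, and Theorem 5 treats a perturbation of the desired state. Theorem 8 shows that the control exponent of Theorem 4 is optimal. In particular, quadratic growth can fail almost surely, so the rate cannot be obtained by verifying the assumption of [5,6]. Theorem 9 is an application to finite elements.

**Preliminaries.** The state space $V$ is a real reflexive Banach space with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$. The control space $Q$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and an orthonormal basis $\{e_k\}_{k\ge1}$. We write $\Psi^0$ and $\partial\Psi$ for the Clarke directional derivative and subdifferential [11], and $|\cdot|$ for the Euclidean norm. The constant $c$ may change from line to line. The second difference of a function $\phi$ is
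$$[\phi](t,t')=\phi(t)+\phi(t')-2\phi\big((t+t')/2\big).$$

For $a>0$, a random element $q$ is called *Gaussian of order $a$* with respect to $\{e_k\}$ if
$$q=q_0+\sum_{k\ge1}\sigma_k\xi_ke_k,\qquad \sum_{k\ge1}\sigma_k^2<\infty,\qquad \sigma_k\ge\sigma k^{-a-1/2},\tag{1}$$
where the $\xi_k$ are independent standard normal variables. The mean $q_0$ is arbitrary, and $\sigma>0$ may be arbitrarily small.

The following lemma is our main tool. For quadratic $\phi$, it is an estimate of the type discussed in [10]. We will need the freedom to adapt $\phi$ to the control problem. The proof is a discrete relative of the Aleksandrov–Bakelman–Pucci argument (cf. [12]).

**Lemma 1.** *Let $D$ be a nonempty set, $F\colon D\to\mathbb R$ bounded below, $t\colon D\to\mathbb R^N$ bounded, and $\phi\colon\mathbb R^N\to\mathbb R$ convex. Assume that at each point $t(p)$, $\phi$ has a subgradient $\lambda_p$ with $|\lambda_p|\le M$. Put*
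$$E_\xi(p)=F(p)-\xi\cdot t(p)-\inf_D\,(F-\xi\cdot t).$$
*Then for each $\tau>0$,*
$$\tau\,[\phi](t(p),t(p'))\le E_\xi(p)+E_\xi(p')\quad\forall\,p,p'\in D\tag{2}$$
*for all $\xi\in\mathbb R^N$ outside a set of standard Gaussian measure at most $2\tau M\sqrt N$.*

**Proof.** We may assume $\tau M\le1$. First let $D$ be finite. Among points with the same value of $t$, it suffices to keep one with the least value of $F$, so we may take $t$ injective. Let $C_p$ be the set of $x\in\mathbb R^N$ for which $p$ is the only minimizer of $F-\tau\,\phi\circ t-x\cdot t$. These open sets partition $\mathbb R^N$ up to a null set.

Let $\xi=x+\tau\lambda_p$ with $x\in C_p$, and define
$$\phi_p(y)=\phi(y)-\phi(t(p))-\lambda_p\cdot(y-t(p))\ge0.$$
The definition of $C_p$ gives, for $p'\ne p$,
$$F(p')-\xi\cdot t(p')-F(p)+\xi\cdot t(p)>\tau\phi_p(t(p')).$$
Hence $p$ is the only minimizer of $F-\xi\cdot t$, so the translates $C_p+\tau\lambda_p$ are pairwise disjoint. Also, $E_\xi\ge\tau\,\phi_p\circ t$ on $D$. Since $[\phi](y,y')=[\phi_p](y,y')\le\phi_p(y)+\phi_p(y')$, inequality (2) holds on each translate. For the standard Gaussian measure $\gamma_N$,
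$$\sum_p\gamma_N(C_p+\tau\lambda_p)=\sum_p\int_{C_p}e^{-\tau\lambda_p\cdot x-\tau^2|\lambda_p|^2/2}\,d\gamma_N(x)\ge1-\tau M\sqrt N-\tfrac12\tau^2M^2.$$
This proves the finite case.

In general, choose $p_1,p_2,\dots$ such that the pairs $(t(p_i),F(p_i))$ are dense among all pairs $(t(p),F(p))$. If (2) fails at $\xi$, then by continuity it fails for some $p_i,p_k$. Replacing $D$ by $\{p_1,\dots,p_n\}$ can only decrease $E_\xi$, so (2) fails for this finite set whenever $n\ge\max\{i,k\}$. Fatou's lemma completes the proof. ■

**Hypotheses.** The following are assumed throughout.

$\underline{(H_K)}$ $K\subset V$ and $Q_{ad}\subset Q$ are nonempty, closed and convex, and $f\in V^*$.

$\underline{(H_A)}$ $A\colon V\to V^*$ is bounded and continuous, and $\langle Av_1-Av_2,v_1-v_2\rangle\ge m_A\|v_1-v_2\|^2$ for all $v_1,v_2\in V$.

$\underline{(H_\Phi)}$ $\Phi\colon V\times V\to\mathbb R$ is convex and continuous in its second argument, and for all $u_i,v_i\in V$,
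$$\Phi(u_1,v_2)-\Phi(u_1,v_1)+\Phi(u_2,v_1)-\Phi(u_2,v_2)\le\alpha_\Phi\|u_1-u_2\|\,\|v_1-v_2\|.$$

$\underline{(H_\Psi)}$ $\Psi\colon V\to\mathbb R$ is locally Lipschitz, $\|\partial\Psi(v)\|_{V^*}\le c\,(1+\|v\|)$, and for all $v_1,v_2\in V$,
$$\Psi^0(v_1;v_2-v_1)+\Psi^0(v_2;v_1-v_2)\le\alpha_\Psi\|v_1-v_2\|^2.$$

$\underline{(H_s)}$ $\alpha_\Phi,\alpha_\Psi\ge0$ and $m:=m_A-\alpha_\Phi-\alpha_\Psi>0$.

$\underline{(H_B)}$ $B\in\mathcal L(Q,V^*)$, and for some $a>0$,
$$\|Bp\|_{V^*}\le c\,|p|_a\quad\forall\,p\in Q,\qquad |p|_a^2:=\sum_{k\ge1}k^{-2a}(p,e_k)^2.\tag{3}$$

$\underline{(H_J)}$ $J_1\colon V\to\mathbb R$ is bounded below and Lipschitz on bounded sets. $J_2\colon Q\to\mathbb R$ is continuous, and $J_2-\frac\nu2\|\cdot\|_Q^2$ is convex for some $\nu>0$.

The first five hypotheses describe the setting of [4]. Hypothesis $(H_B)$ quantifies the compactness of $B$ assumed there. If $V$ is a Hilbert space, it holds in a suitable basis whenever the singular values of $B$ are $O(k^{-a})$. For scalar or vector $H^1$ states on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, one has $a=1/d$ for distributed $L^2$ controls and $a=1/(2d-2)$ for boundary $L^2$ controls.

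**The inequality for the state variable.** For each $p\in Q$, there is exactly one $u=S(p)\in K$ such that
$$\langle Au,v-u\rangle+\Phi(u,v)-\Phi(u,u)+\Psi^0(u;v-u)\ge\langle f+Bp,v-u\rangle\quad\forall\,v\in K,\tag{4}$$
see [13,14]. We use the following standard property.

**Proposition 2.** *For $p_1,p_2\in Q$,*
$$m\,\|S(p_1)-S(p_2)\|^2\le\langle B(p_1-p_2),S(p_1)-S(p_2)\rangle.\tag{5}$$
*In particular, $\|S(p_1)-S(p_2)\|\le c\,|p_1-p_2|_a$.*

**Proof.** Test the inequality for each solution with the other solution, add, and apply $(H_A)$, $(H_\Phi)$ and $(H_\Psi)$. The last assertion follows from (3). ■

**An optimal control problem.** For $q\in Q$, let $J_q(u,p)=J_1(u)+J_2(p)-(q,p)$.

**Problem 3.**
$$\inf\{J_q(u,p)\mid p\in Q_{ad},\ u=S(p)\}.$$

The control cost $\frac\nu2\|p-p_d\|_Q^2$ corresponds, up to a constant, to $J_2=\frac\nu2\|\cdot\|_Q^2$ and $q=\nu p_d$. Problem 3 has a solution by the direct method [4, Theorem 3]. Let $E_q(p)$ denote $J_q(S(p),p)$ minus the optimal value, and set
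$$\theta=\frac a{2a+1},\qquad\theta'=\min\Big\{2\theta,\frac12\Big\},\qquad\omega(\delta)=\delta\,|\log\delta|^3,\quad\omega(0)=0.\tag{6}$$
The function $\omega$ is increasing on $[0,e^{-3}]$. For the distributed and boundary controls above, $\theta=1/(d+2)$ and $\theta=1/(2d)$, respectively.

**Theorem 4.** *Let $q$ be Gaussian of order $a$ with respect to $\{e_k\}$. Almost surely, Problem 3 has a unique solution $(\bar u,\bar p)$, and there are $c,\delta_0>0$, depending on $q$, such that*
$$\|p-\bar p\|_Q\le c\,\omega(\delta)^\theta,\qquad\|S(p)-\bar u\|\le c\,\omega(\delta)^{\theta'}\tag{7}$$
*whenever $p\in Q_{ad}$ and $E_q(p)\le\delta\le\delta_0$.*

**Proof.** By $(H_J)$, the set $\{p\in Q_{ad}\mid E_q(p)\le1\}$ is bounded for each $q$. It is therefore enough to treat the intersections of $Q_{ad}$ with balls of integer radius, and we assume that $Q_{ad}$ is bounded. By Proposition 2, $g=J_1\circ S$ then satisfies $|g(p)-g(p')|\le L|p-p'|_a$ on $Q_{ad}$ for some $L$.

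Let $j\ge1$, $N=2^j$ and $s=N^{-a}$. Let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. We claim that with probability at least $1-2^{1-j}-c/j^2$, all $p,p'\in Q_{ad}$ with $E_q(p),E_q(p')<s^2$ satisfy
$$\begin{aligned}\|P_N(p-p')\|_Q^2&\le cNj^2\big(E_q(p)+E_q(p')\big),\\ \|p-p'\|_Q^2&\le cNj^2\big(E_q(p)+E_q(p')\big)+cs^2,\end{aligned}\tag{8}$$
where $c$ depends only on $L$, $\nu$ and $\sigma$.

The set of $q$ for which this fails is open, since $E_q(p)$ is continuous in $q$. By Fubini's theorem, we may fix $q'=q_0+\sum_{k>N}\sigma_k\xi_ke_k$ and regard only $\xi=(\xi_1,\dots,\xi_N)$ as random. Put
$$Tp=\big(\sigma_k(p,e_k)\big)_{k\le N},\qquad\Lambda(p)=J_2(p)-(q',p),\qquad\eta=s^2/N.$$
Then $J_q(S(p),p)=g(p)+\Lambda(p)-\xi\cdot Tp$ and $[\Lambda](p,p')\ge\frac\nu4\|p-p'\|_Q^2$. By (1), for all $w\in Q$,
$$\|P_Nw\|_Q^2\le\frac{|Tw|^2}{\sigma^2\eta},\qquad|w|_a\le\frac{\sqrt N}\sigma|Tw|+s\|w\|_Q.\tag{9}$$

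We will apply Lemma 1 with the Moreau-type envelope
$$\phi(t)=\min_{\pi\in Q_{ad}}\Big\{\Lambda(\pi)+\frac1{2\eta}|t-T\pi|^2\Big\},\qquad t\in\mathbb R^N.\tag{10}$$
The minimizer $\pi(t)$ exists and is unique. The function $\phi$ is convex, because the expression in braces is jointly convex. With $\lambda=(t-T\pi(t))/\eta$, we have $\phi(t+y)\le\phi(t)+\lambda\cdot y+|y|^2/(2\eta)$ for all $y$, and hence $\nabla\phi(t)=\lambda$.

Let $D$ consist of those $p\in Q_{ad}$ that satisfy $E_q(p)<s^2$ for at least one $\xi$ with $|\xi|^2\le2N$. This set is nonempty and does not depend on $\xi$. Take $p\in D$ and a corresponding $\xi$, and write $\pi=\pi(Tp)$, $w=p-\pi$. Comparing $\pi$ with $p$ in (10) gives $\Lambda(p)-\Lambda(\pi)\ge|Tw|^2/(2\eta)$. Using the strong convexity of $\Lambda$, and then comparing $p$ with $p-w/2\in Q_{ad}$ in Problem 3, we get
$$\frac{|Tw|^2}{2\eta}+\frac\nu4\|w\|_Q^2\le2\big(\Lambda(p)-\Lambda(p-w/2)\big)\le L|w|_a+\xi\cdot Tw+2s^2.$$
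By (9) and $\sqrt N=s/\sqrt\eta$, the right side is at most $cs\,(|Tw|/\sqrt\eta+\|w\|_Q+s)$. Young's inequality yields $|Tw|^2/\eta+\|w\|_Q^2\le cs^2$. Thus
$$\|p-\pi(Tp)\|_Q\le cs,\qquad|\nabla\phi(Tp)|\le c\sqrt N\qquad\forall\,p\in D.\tag{11}$$

Let $p'$ be a second point of $D$, with corresponding $\pi'$ and $w'$. Using $(\pi+\pi')/2$ as a competitor in (10) at $t=T(p+p')/2$, we obtain
$$[\phi](Tp,Tp')\ge\frac\nu4\|\pi-\pi'\|_Q^2+\frac1{4\eta}|T(w-w')|^2.$$
Since $p-p'=(\pi-\pi')+(w-w')$, it follows from (9) and (11) that
$$\|P_N(p-p')\|_Q^2\le c\,[\phi](Tp,Tp'),\qquad\|p-p'\|_Q^2\le c\,[\phi](Tp,Tp')+cs^2.$$
Now apply Lemma 1 with $F=g+\Lambda$, $t=T$, $M=c\sqrt N$ and $\tau=1/(Nj^2)$. If $|\xi|^2\le2N$, then $D$ contains every $p\in Q_{ad}$ with $E_q(p)<s^2$, so $E_\xi=E_q$ on $D$. By Chebyshev's inequality, $|\xi|^2>2N$ has probability at most $2/N$. This proves the claim.

By the Borel–Cantelli lemma, almost surely (8) holds for all $j\ge j_0$, for some $j_0$ depending on $q$. Let $\bar p$ be an optimal control, let $E_q(p)\le\delta$ with $\delta>0$, and write $\omega=\omega(\delta)$. Choose $N=2^j$ with
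$$\omega^{-1/(2a+1)}\le N<2\,\omega^{-1/(2a+1)}.$$
For small $\delta$, we have $j_0\le j\le c|\log\delta|$, $\delta<N^{-2a}$ and $N\omega\le cN^{-2a}$. The second inequality in (8) gives
$$\|p-\bar p\|_Q^2\le cN^{-2a}\le c\,\omega^{2\theta}.$$
The first inequality in (8) applies at every level $2^i$ with $j_0\le i\le j$. Splitting the sum in (3) into dyadic blocks, we find
$$|p-\bar p|_a^2\le c\,\delta\sum_{i=j_0}^ji^2\,2^{(1-2a)i}+N^{-2a}\|p-\bar p\|_Q^2\le c\,\omega\max\{1,N^{1-2a}\}+cN^{-4a}\le c\,(\omega+\omega^{4\theta}).$$
Proposition 2 gives the second estimate in (7). Letting $\delta\to0$ proves uniqueness. ■

Next we fix the control cost, for instance with $q=0$, and perturb only the desired state. For a general Lipschitz state map, this does not even give uniqueness. For example, $(|p|-z)^2+\nu p^2$ has two minimizers on $\mathbb R$ for every $z>0$ (cf. [7]). For (4), the monotonicity (5) excludes this behavior.

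**Theorem 5.** *Let $H$ be a Hilbert space with an orthonormal basis $\{\tilde e_k\}_{k\ge1}$. Let $C\in\mathcal L(V,H)$ and $b>0$ satisfy*
$$\|B^*v\|_Q\le c\,\|Cv\|_H,\qquad\sum_{k\ge1}k^{2b}(Cv,\tilde e_k)_H^2\le c\,\|v\|^2\qquad\forall\,v\in V.\tag{12}$$
*Fix $q\in Q$, and let $J_1(u)=\frac12\|Cu-z\|_H^2$, where $z$ is Gaussian of order $b$ with respect to $\{\tilde e_k\}$. Then the conclusion of Theorem 4 holds almost surely, with constants depending on $z$ and with $\theta,\theta'$ replaced by*
$$\frac b{6b+1},\qquad\frac{2b}{6b+1}.\tag{13}$$

**Proof.** As before, we may assume that $Q_{ad}$ is bounded. For $N=2^j$, condition on $\xi_k$, $k>N$, and apply Lemma 1 with
$$D=Q_{ad},\qquad t(p)=\big(\sigma_k(CS(p),\tilde e_k)_H\big)_{k\le N},\qquad\phi(t)=\frac12\sum_{k\le N}\frac{t_k^2}{\sigma_k^2},\qquad\tau=\frac1{Nj^2}.$$
Here $F$ is the reduced objective for $\xi_1=\dots=\xi_N=0$. By (12) and $\sigma_k\ge\sigma k^{-b-1/2}$, we can take $M=c\sqrt N$.

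Let $(\bar u,\bar p)$ be optimal, $E_q(p)\le\delta$ and $u=S(p)$. Put $r=\|p-\bar p\|_Q$ and $\rho=\|C(u-\bar u)\|_H$. By (2), (12) and the Borel–Cantelli lemma, there is almost surely a $j_0$, independent of $p$ and $\delta$, such that
$$\rho^2\le4Nj^2\delta+cN^{-2b}\|u-\bar u\|^2\qquad\forall\,j\ge j_0.\tag{14}$$
Let $\hat u=S((p+\bar p)/2)$. Apply (5) to both halves of the segment from $\bar p$ to $p$ and add:
$$m\|u-\hat u\|^2+m\|\hat u-\bar u\|^2\le\tfrac12\langle B(p-\bar p),u-\bar u\rangle\le c\,r\rho.$$
In particular, $\|u-\bar u\|^2\le c\,r\rho$. Since $[E_q](p,\bar p)\le\delta$, we also have
$$\frac\nu4r^2\le[J_2](p,\bar p)\le\delta+2J_1(\hat u)-J_1(u)-J_1(\bar u)\le\delta+c\sqrt{r\rho}.$$
Hence $r^2\le c\delta$ or $r^3\le c\rho$. In the first case, both estimates follow from Proposition 2. In the second case, $\|u-\bar u\|^2\le c\rho^{4/3}$, so (14) and Young's inequality give $\rho^2\le c\,(Nj^2\delta+N^{-6b})$. Taking $N$ comparable to $\omega(\delta)^{-1/(6b+1)}$, we obtain $\rho\le c\,\omega(\delta)^{3b/(6b+1)}$. Both estimates follow again, and letting $\delta\to0$ gives uniqueness. ■

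**Numerical approximation and error estimates.** Let $V^h\subset V$ be a finite dimensional subspace. Let $K^h\subset V^h$ and $Q^h_{ad}\subset Q_{ad}$ be nonempty, closed and convex. We do not require $K^h\subset K$, and $Q_{ad}^h=Q_{ad}$ is allowed. Denote by $S^h(p)$ the solution of (4) with $K^h$ in place of $K$.

**Problem 6.**
$$\inf\{J_q(u^h,p^h)\mid p^h\in Q^h_{ad},\ u^h=S^h(p^h)\}.$$

Proposition 2 also holds for $S^h$, and Problem 6 has a solution. For $R>0$, let $Q_R^h=\{p\in Q^h_{ad}\mid\|p\|_Q\le R\}$, and define the state error and the consistency error by
$$\varepsilon_h=\sup_{p\in Q_R^h}\|S(p)-S^h(p)\|,\qquad\delta_h=2\sup_{p\in Q_R^h}|J_1(S(p))-J_1(S^h(p))|+\inf_{p\in Q_R^h}E_q(p).\tag{15}$$
The two suprema involve only the state inequality with a prescribed control. The infimum can be bounded by inserting an approximation of $\bar p$.

**Theorem 7.** *In the setting of Theorem 4, there are almost surely constants $c,\delta_0>0$, independent of $R$ and of the discretization, with the following property. If $(u^h,p^h)$ solves Problem 6, $\|p^h\|_Q\le R$ and $\delta_h\le\delta_0$, then*
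$$\|\bar p-p^h\|_Q\le c\,\omega(\delta_h)^\theta,\qquad\|\bar u-u^h\|\le\varepsilon_h+c\,\omega(\delta_h)^{\theta'}.\tag{16}$$
*In the setting of Theorem 5, the same holds with the exponents (13).*

**Proof.** For $p\in Q^h_R$, we have $J_q(S^h(p^h),p^h)\le J_q(S^h(p),p)$. Replacing $S^h$ by $S$ on both sides and taking the infimum over $p$ gives $E_q(p^h)\le\delta_h$. Apply Theorem 4 or 5, and use $\|S(p^h)-u^h\|\le\varepsilon_h$. ■

Suppose, as in [4], that $K^h\to K$ and $Q^h_{ad}\to Q_{ad}$ in the sense of Mosco. Then the discrete optimal controls are bounded, and $p^h\rightharpoonup p$ implies $S^h(p^h)\to S(p)$ [4, Proposition 5 and the proof of Theorem 6]. For large fixed $R$, it follows that $\varepsilon_h,\delta_h\to0$. Thus (16) applies for all small $h$, and almost surely the whole family of numerical solutions converges strongly.

**Optimality of the exponents.** Quadratic growth would give the exponent $1/2$ in place of $\theta$. We show that the loss is unavoidable, even for a variational inequality with a linear operator and whatever probability measure is used for the perturbation.

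**Theorem 8.** *For each $a>0$, there are data satisfying the hypotheses, in which $V$ is a Hilbert space, $K=V$, $Q_{ad}=Q$, $A=\frac12I$, $\Phi(u,v)=\Phi(v)$, $\Psi=0$, and $J_1,J_2$ are quadratic. There are also nested finite dimensional spaces $K^h=V^h$, $h=1/j$, with dense union, and numbers $\tau_j\to0$, such that the following holds with $Q^h_{ad}=Q$.*

*(i) For each $q$, the discrete optimal controls are bounded, and $\varepsilon_h+\delta_h\le c_R\tau_j$ for all large $R$.*

*(ii) For every Borel probability measure $\mu$ on $Q$, there is a $q_0\in Q$ with the following property. For $\mu$-almost every $x$ and $q=q_0+x$, there are infinitely many $j$ for which all solutions of Problems 3 and 6 satisfy*
$$\|\bar p-p^h\|_Q\ge\frac{\tau_j^{\theta}}{4|\log\tau_j|},\qquad\|\bar u-u^h\|\ge\frac{\tau_j^{2\theta}}{4|\log\tau_j|}.\tag{17}$$

**Proof.** The example is a direct sum of blocks, with controls of dimension $N_j$ in block $j$. Put
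$$\gamma_j=2^{-j},\qquad\rho_j=N_j^{-a},\qquad r_j=\frac{\gamma_j\rho_j}4,\qquad\beta_j=\frac{9r_j^2}{N_j},\qquad\tau_j=\frac{\beta_j}{\gamma_j}.$$
Choose the integers $N_j\ge11$ successively so that $\log N_j\ge2^j$, $N_{j+1}\ge2N_j$ and $\rho_{j+1}\le\tau_j$. Since $\tau_j\le N_j^{-2a-1}$, we have $\tau_j^\theta\le\rho_j$ and $|\log\tau_j|\ge1/\gamma_j$. The right sides in (17) are therefore at most $r_j$ and $\rho_jr_j$. We omit the index $j$ in the first three steps.

*Step 1: a lattice.* There is a lattice $\Gamma\subset\mathbb R^N$ with minimal distance at least $r$ and covering radius at most $3r/2$. We recall the greedy argument of Rogers [15]. Start from $\Gamma=r\mathbb Z^N$. If the covering radius $\varrho$ exceeds $3r/2$, choose $v\in\frac13\Gamma$ within $\varrho/3$ of a point at distance $\varrho$ from $\Gamma$. Then $\operatorname{dist}(v,\Gamma)>r$. Hence $\Gamma\cup(\Gamma+v)\cup(\Gamma-v)$ is a lattice with minimal distance at least $r$ and one third of the covolume. The covolume cannot fall below the volume of a ball of radius $r/2$, so the process stops.

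*Step 2: two nearby costs with different minimizers.* For weights $w_\ell\in\{0,\beta\}$, $\ell\in\Gamma$, let
$$D(p)=\min_{\ell\in\Gamma}2r|p-\ell|,\qquad\tilde D(p)=\min_{\ell\in\Gamma}\big(2r|p-\ell|+w_\ell\big).$$
Both functions are $2r$-Lipschitz, and $0\le D\le\tilde D\le D+\beta\le4r^2$. For $q\in\mathbb R^N$, consider
$$\tfrac12|p-q|^2+D(p),\qquad\tfrac12|p-q|^2+\tilde D(p).\tag{18}$$
If $|q-\ell|\le2r$, the only minimizer of $\frac12|p-q|^2+2r|p-\ell|$ is $p=\ell$. Otherwise its minimum exceeds $2r^2$. At a lattice point nearest to $q$, both functions in (18) are at most $\frac98r^2+\beta\le2r^2$. Hence all their minimizers belong to $\Gamma$. On $\Gamma$, we have $D(\ell)=0$ and $\tilde D(\ell)=w_\ell$.

Almost every $q$ has a unique nearest lattice point $\ell_0$. Then $y=q-\ell_0$ lies in the Voronoi cell of the origin, and $|y|\le3r/2$. The point $(1+1/N)y$ lies outside this cell for a fraction $1-(1+1/N)^{-N}\ge1/2$ of the points $y$ of the cell. For such $y$, some $\ell\in\Gamma$ satisfies
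$$|\ell|^2<2(1+1/N)\,y\cdot\ell\le4\,y\cdot\ell.$$
It follows that $|\ell|\le6r$ and
$$\tfrac12|y-\ell|^2-\tfrac12|y|^2<y\cdot\ell/N\le\beta.$$
Also $\ell\notin2\Gamma$, since otherwise $\ell/2$ would be a lattice point closer to $y$ than the origin.

Choose the weights constant on each coset of $2\Gamma$, by independent fair coin tosses. With probability $1/4$, we have $w_{\ell_0}=\beta$ and $w_{\ell_0+\ell}=0$, and then the functions in (18) have no common minimizer. By averaging, we can fix the weights so that the $2\Gamma$-periodic Borel set $Z$ of all $q$ without a common minimizer has density at least $1/8$. For $q\in Z$, minimizers of the two functions are at distance at least $r$.

*Step 3: a convex energy.* Define
$$g(x)=\sqrt{\gamma^2+2D(x/\rho)}-\gamma,\qquad\tilde g(x)=\sqrt{\gamma^2+2\tilde D(x/\rho)}-\gamma.$$
These functions are $\frac12$-Lipschitz, take values in $[0,\gamma\rho]$, and differ by at most $\tau\le\gamma\rho$. In particular,
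$$|g(x)-\tilde g(y)|^2\le\tfrac12|x-y|^2+2\tau^2.\tag{19}$$
For $v=(x,s,t)\in\mathbb R^N\times\mathbb R\times\mathbb R$ and $y\in\mathbb R^N$, set
$$\begin{aligned}W_y(v)&=\tfrac12|x|^2-\tfrac14|x-y|^2+\tfrac14(s-g(y))^2+\tfrac14(t-\tau)^2,\\ \tilde W_y(v)&=\tfrac12|x|^2-\tfrac14|x-y|^2+\tfrac14(s-\tilde g(y))^2+\tfrac14t^2+\tau^2-2\tau t.\end{aligned}$$
Each of these is $\frac14|v|^2$ plus an affine function of $v$. Let $\mathcal W$ be the supremum of all $W_y$ and $\tilde W_y$. Then $\mathcal W-\frac14|\cdot|^2$ is convex, and $0\le\mathcal W(v)\le c\,(|v|^2+\gamma^2)$ with an absolute constant $c$.

At $v=(x,g(x),\tau)$, the Lipschitz bound and (19) show that all $W_y(v)$ and $\tilde W_y(v)$ are at most $W_x(v)=\frac12|x|^2$. At $v=(x,\tilde g(x),0)$, they are all at most $\tilde W_x(v)=\frac12|x|^2+\tau^2$. Taking the gradients of the two active functions, we obtain
$$(x,0,0)\in\partial\mathcal W(x,g(x),\tau),\qquad(x,0,-2\tau)\in\partial\mathcal W(x,\tilde g(x),0).\tag{20}$$

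*Step 4: the control problem.* Let $Q$ and $V=V^*$ be the Hilbert sums of the spaces $\mathbb R^{N_j}$ and $\mathbb R^{N_j+2}$. Write $v_j=(x_j,s_j,t_j)$, take $f=0$, and put
$$(Bp)_j=(\rho_jp_j,0,0),\qquad\Phi(v)=\sum_j\big(\mathcal W_j(v_j)-\tfrac14|v_j|^2\big),$$
$$J_1(v)=\tfrac12\sum_j(s_j+\gamma_j)^2,\qquad J_2(p)=\tfrac12\|p\|_Q^2.$$
The function $\Phi$ is convex and bounded on bounded sets, hence continuous. The coordinates of block $j$ have indices $k\le2N_j$, so $(H_B)$ holds. For $h=1/j$, let $V^h$ consist of all $v$ with $t_j=0$ and $v_i=0$ for $i>j$.

The states $S(p)$ and $S^h(p)$ minimize $\sum_i\mathcal W_i(v_i)-\langle Bp,v\rangle$ over $V$ and $V^h$. By (20),
$$S(p)_i=(\rho_ip_i,\,g_i(\rho_ip_i),\,\tau_i),\qquad S^h(p)_j=(\rho_jp_j,\,\tilde g_j(\rho_jp_j),\,0),$$
and $S^h(p)_i=S(p)_i$ for $i<j$. Since $\rho_{j+1}\le\tau_j$,
$$\|S(p)-S^h(p)\|^2\le(3+\|p\|_Q^2)\,\tau_j^2.$$
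Comparison with the control $0$ shows that the discrete optimal controls are bounded. The infimum in (15) vanishes for $R\ge\|\bar p\|_Q$. This proves (i).

Both reduced objectives are sums over the blocks. In block $j$, they are the two functions in (18), up to additive constants. Hence, if the $j$th block of $q$ belongs to $Z_j$, then $\|\bar p-p^h\|_Q\ge r_j$ and $\|\bar u-u^h\|\ge\rho_jr_j$. These inequalities imply (17).

We finish with a translation argument, as in the theory of prevalence [16]. Let the blocks of $q_0$ be independent and uniformly distributed on the Voronoi cells of the lattices $2\Gamma_j$ at the origin. They have norms at most $3r_j$, so $q_0\in Q$. For fixed $x\in Q$, the events $(q_0+x)_j\in Z_j$ are independent and have probability at least $1/8$. Almost surely, infinitely many of them occur. Integrating with respect to $\mu$ and applying Fubini's theorem gives a $q_0$ as required in (ii). ■

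Taking for $\mu$ the law of the series in (1), we see that $\theta$ cannot be increased in Theorem 4 or in (16). The same is true of $\theta'$ when $a\le1/2$, which includes the values of $a$ for distributed and boundary controls given above. Since $\theta<1/2$, quadratic growth at $\bar p$ fails almost surely in this example.

**Finite element approximation of a model problem.** Let $\Omega\subset\mathbb R^2$ be a convex polygon with largest interior angle $\vartheta$. Let $(\lambda_k,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, in increasing order and normalized in $L^2(\Omega)$. Take $K=V=H_0^1(\Omega)$, $Q=L^2(\Omega)$, $A=-\Delta$, $\Phi=0$ and $f\in L^\infty(\Omega)$, and let $B$ be the natural embedding. Put
$$\Psi(v)=\int_\Omega\psi(v)\,dx,\qquad Q_{ad}=\{p\in Q\mid p_-\le p\le p_+\text{ a.e.}\},$$
where $p_-<p_+$ are constants, $\psi\colon\mathbb R\to\mathbb R$ is Lipschitz, and $\psi(s)+\alpha s^2/2$ is convex for some $\alpha\in(0,\lambda_1)$. The objective is
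$$\tfrac12\|u-z\|_{L^2}^2+\tfrac\nu2\|p-p_d\|_{L^2}^2,\qquad z,p_d\in L^2(\Omega).$$
By Weyl's law, $\lambda_k$ is comparable to $k$, so the hypotheses hold with $a=1/2$. Condition (12) holds with $b=1/2$, $\tilde e_k=e_k$ and the embedding $C\colon V\to L^2(\Omega)$.

On quasi-uniform triangulations of mesh size $h$, let $K^h=V^h\subset V$ be the linear element space, and let $Q^h_{ad}$ consist of the piecewise constant functions in $Q_{ad}$. For $\sigma>0$, put $X=\sigma\sum_kk^{-1}\xi_ke_k$.

**Theorem 9.** *Let $0<\kappa<\min\{2,\pi/\vartheta\}$, $z_0\in L^2(\Omega)$ and $p_0\in H^1(\Omega)$. If $z=z_0$ and $p_d=p_0+X$, then almost surely the optimal pair is unique, and for all small $h$, every solution of Problem 6 satisfies*
$$\|\bar p-p^h\|_{L^2}\le c\,h^{\kappa/4},\qquad\|\bar u-u^h\|_{H^1}\le c\,h^{\kappa/2}.$$
*If instead $z=z_0+X$ and $p_d=p_0$, the same holds with the orders $\kappa/8$ and $\kappa/4$.*

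**Proof.** Let $G=(-\Delta)^{-1}$, and let $G^h$ be its Galerkin approximation. The operator $G$ is bounded from $L^r$ to $W^{2,r}$ when $2\le r<\infty$ and $2-2/r<\pi/\vartheta$ [17]. The Ritz projection is stable in $L^\infty$ up to a factor $c|\log h|$ [18]. Together with interpolation and the usual energy estimate, this gives
$$\|(G-G^h)g\|_{L^\infty}\le c\,h^\kappa\|g\|_{L^\infty},\qquad\|(G-G^h)g\|_{H^1}\le c\,h\|g\|_{L^2}.\tag{21}$$

We bound the state error by a comparison argument of the type used in [19,6]. Let $p\in Q_{ad}$, $u=S(p)$ and $y=S^h(p)$. By the Hahn–Banach theorem and the subdifferential rule for integral functionals [11, Section 2.7], there are measurable selections $\zeta\in\partial\psi(u)$ and $\zeta^h\in\partial\psi(y)$ with
$$u=G(f+p-\zeta),\qquad y=G^h(f+p-\zeta^h).$$
Both selections are bounded by the Lipschitz constant of $\psi$. Put $\tilde u=G(f+p-\zeta^h)$, $w=u-\tilde u$ and $\eta=\|\tilde u-y\|_{L^\infty}$. Then $\eta\le ch^\kappa$ and $-\Delta w=\zeta^h-\zeta$.

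Where $v=(w-\eta)^+$ is positive, we have $0<u-y\le v+2\eta$, and so $\zeta^h-\zeta\le\alpha(v+2\eta)$. Testing with $v$ gives
$$\lambda_1\|v\|_{L^2}^2\le\|\nabla v\|_{L^2}^2\le\alpha\|v\|_{L^2}^2+c\,\eta\|v\|_{L^2}.$$
Hence $\|v\|_{L^2}\le c\eta$. The same argument applies to $(-w-\eta)^+$, so $\|w\|_{L^2}\le ch^\kappa$. Testing with $w$ then gives $\|\nabla w\|_{L^2}^2\le ch^\kappa$. By (21), uniformly for $p\in Q_{ad}$,
$$\|S(p)-S^h(p)\|_{L^2}\le c\,h^\kappa,\qquad\|S(p)-S^h(p)\|_{H^1}\le c\,h^{\kappa/2}.$$

Let $\Pi$ be the $L^2$ projection onto piecewise constants, and put $\chi=\bar p-\Pi\bar p$. Then $\Pi\bar p\in Q^h_{ad}$ and $\|B\chi\|_{V^*}\le ch\|\chi\|_{L^2}$. With $q=\nu p_d$, (5) and orthogonality give
$$E_q(\Pi\bar p)\le ch\|\chi\|_{L^2}+(q-\Pi q,\chi)-\tfrac\nu2\|\chi\|_{L^2}^2\le c\,\big(h^2+\|q-\Pi q\|_{L^2}^2\big).$$
We have $\|p_0-\Pi p_0\|_{L^2}\le ch$. Splitting the series for $X$ at $\lambda_k=h^{-2}$ yields
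$$\|X-\Pi X\|_{L^2}^2\le c\sum_k\min\{1,h^2\lambda_k\}\,k^{-2}\xi_k^2\le c\,h^\kappa\sum_kk^{\kappa/2-2}\xi_k^2.$$
The last series converges almost surely, because $\kappa<2$.

Taking $R$ so large that $Q_R^h=Q^h_{ad}$ for all $h$, we have shown that $\delta_h\le ch^\kappa$ and $\varepsilon_h\le ch^{\kappa/2}$. Now apply Theorem 7. The logarithms are absorbed by running the argument with a slightly larger $\kappa$. ■

On a rectangle, the first part of Theorem 9 gives every order below one for the state in $H^1$, which is essentially the best order of linear elements. The choice $\psi(s)=|s|$ gives the state inequality of [6]. That paper obtains a higher order for the control, with undiscretized controls and an assumed quadratic growth condition. We do not claim that the control orders in Theorem 9, or the exponents (13), are optimal. All our estimates concern global minimizers, and their constants depend on the realization of the data.

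Finally, the cases $\Phi\equiv0$ and $\Psi\equiv0$ of Theorems 4, 5 and 7 give almost sure uniqueness and error estimates for the optimal control of hemivariational inequalities and of variational inequalities, respectively.
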